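\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\prob{{\rm pr}}
\def\vspan{{\rm span}}
\def\Sph{{\mathcal{S}}}
\def\Hil{{\mathcal{H}}}
\def\Prob{{\mathcal{P}}}
\def\Ex{{\mathcal{E}}}
\def\Cantor{{\mathcal{X}}}
\def\Nat{{\mathbb{N}}}
\def\Real{{\mathbb{R}}}
\def\ud{{\mathrm{d}}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\tv[1]{\lVert #1 \rVert_{\rm TV}}
\newcommand\inner[1]{\langle #1 \rangle}

\begin{document}

\title{On recognising and estimating $L^p$ centres of mass on Hilbert spheres: two impossibility results for $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on the unit sphere of an infinite-dimensional separable Hilbert space may have no $L^p$ centre of mass, and sufficient conditions for existence are known. We ask whether these can be sharpened to a characterisation, and whether a centre that exists and is unique can be estimated. For $1<p<2$ we show that the set of distributions having a centre is not a Borel set, and that no estimator is consistent at every distribution with a unique centre. Both failures occur among arbitrarily small contaminations of a point mass. The range of exponents is exact: for $0<p\le1$ and for $2\le p<\infty$ the set is Borel, and sample centres are strongly consistent whenever the population centre is unique.
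\end{abstract}

\section{Introduction}

\subsection{Centres of mass}

The location of a distribution on a metric space is commonly defined by minimising an expected power of the distance. Two questions then come before any inference: which distributions have a minimiser, and can the minimiser be recovered from a sample?

\begin{definition}
Let $\nu$ be a Borel probability measure on a bounded metric space $(M,d)$, and let $0<p<\infty$. The set of $L^p$ centres of mass of $\nu$ is
\[
 \mu_p(\nu)=\mathop{\rm arg\,min}_{s\in M}\int d^p(s,x)\,\ud\nu(x).
\]
The sample centres are the elements of $\mu_p(\hat\nu_n)$, where $\hat\nu_n$ is the empirical measure of $n$ independent draws from $\nu$.
\end{definition}

The case $p=2$ gives the mean of \citet{Frechet}, and $p=1$ gives the geometric median. Exponents between the two are a natural compromise between efficiency and robustness. On a Euclidean space they behave well, because the loss is strictly convex.

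\subsection{Finite-dimensional spheres}

On a finite-dimensional sphere, compactness answers both questions. Every distribution has a centre, and a unique centre is the almost sure limit of the sample centres \citep{Ziezold,Sverdrup}. The lower bound of \citet{Hundrieser} shows that estimation cannot be \emph{uniformly} accurate near a distribution with several Fr\'echet means, but it leaves consistency at each fixed distribution intact.

\subsection{Infinite-dimensional spheres}

From now on $\Hil$ is a real, separable, infinite-dimensional Hilbert space with orthonormal basis $e_0,e_1,\ldots$, and $\Sph$ is its unit sphere, with distance $d(s,x)=\arccos\inner{s,x}$. We write $\Prob$ for the Borel probability measures on $\Sph$, a Polish space under weak convergence, and $U(\nu)$ for the closed linear span of the support of $\nu$.

Several results are available when the support is restricted. \citet{Yokota} proves existence and uniqueness for $p\ge2$ inside a cap of radius less than $\pi/2$. \citet{Dai} develops asymptotic theory for the Fr\'echet mean under a bound on the diameter, and \citet{Schotz} obtains variance inequalities. Without such restrictions, \citet{Tavakoli} shows that for every $p>1$ some distribution has no centre. He also shows that a centre exists whenever $U(\nu)\ne\Hil$, so that sample centres always exist, and he leaves their consistency open. General metric-space theory does not settle it. Results of Ziezold's type \citep{Ziezold,EvansJaffe} locate the accumulation points of the sample centres, of which there may be none, and the framework of \citet{Jaffe} does not cover $\Sph$.

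In this paper we determine the exponents for which the theorem of \citet{Tavakoli} can be completed, either by a Borel criterion for existence or by a consistency theorem that assumes only uniqueness. Both are possible exactly when $p\notin(1,2)$. For $1<p<2$ the obstruction applies to every Borel criterion and to every estimator. The proofs are collected in the appendix.

\section{Main results}

Our negative results come from a single family of examples, indexed by trees. Let $\Nat=\{1,2,\ldots\}$. A \emph{tree} is a non-empty set $T$ of finite sequences in $\Nat$ that is closed under taking initial segments. Its set of \emph{branches} $[T]\subseteq\Nat^\Nat$ consists of the infinite sequences $\alpha=(\alpha_1,\alpha_2,\ldots)$ all of whose finite initial segments lie in $T$. Identified with their indicator functions, trees form a compact metrisable space. We write $\delta_x$ for a point mass and $\tv{\cdot}$ for the total variation norm.

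\begin{proposition}\label{prop:trees}
Let $1<p<2$ and $\epsilon>0$. There are $\rho_*>0$, points $z_1,z_2,\ldots\in\Sph$ with $\norm{z_i-z_j}=2^{1/2}\rho_*$ for $i\neq j$, and a map $T\mapsto\nu_T$ from trees to countably supported elements of $\Prob$, continuous in total variation, such that for every tree $T$:
\begin{enumerate}
\item[(a)] $\tv{\nu_T-\delta_{e_0}}<\epsilon$;
\item[(b)] there is a homeomorphism $\alpha\mapsto s_\alpha$ from $[T]$ onto $\mu_p(\nu_T)$;
\item[(c)] $\norm{s_\alpha-z_{\alpha_1}}\le\rho_*/4$ for every $\alpha\in[T]$.
\end{enumerate}
\end{proposition}

The idea is as follows. As in \citet{Tavakoli}, the objective extends to the closed unit ball, and the centres are those minimisers over the ball that have norm one. We make every node of $T$ a minimiser in the interior of the ball. A child is obtained from its parent by moving in a new orthogonal direction almost as far as the sphere, so only infinite branches reach the sphere.

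Both bounds on $p$ are used to create a child. For $p<2$ the function $t\mapsto\arccos^p t$ is concave near $t=1$, and a small mass placed near the parent produces a second minimum. For $p>1$ a smaller mass at the antipode keeps this minimum off the sphere, which leaves room for the next generation.

Our first theorem concerns the set $\Ex_p=\{\nu\in\Prob:\mu_p(\nu)\ne\emptyset\}$. A subset of a Polish space is \emph{analytic} if it is a continuous image of a Borel set. It is \emph{complete analytic} if, in addition, every analytic subset of $\Nat^\Nat$ is its preimage under a continuous map.

\begin{theorem}\label{thm:borel}
Let $1<p<2$.
\begin{enumerate}
\item[(a)] The set $\Ex_p$ is complete analytic. In particular, it is not Borel.
\item[(b)] No Borel subset of $\Prob$ contains every distribution with exactly one centre while excluding every distribution with none.
\item[(c)] No Borel map $\Prob\to\Sph$ sends every distribution with exactly one centre to that centre.
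\end{enumerate}
For any $\epsilon>0$, (b) and (c) remain true if we consider only countably supported distributions with $\tv{\nu-\delta_{e_0}}<\epsilon$.
\end{theorem}

Any condition built from integrals $\int f\,\ud\nu$ of bounded Borel functions, using countably many comparisons, limits and logical operations, defines a Borel set. So does the condition $U(\nu)\ne\Hil$. By part (b), every sufficient condition for existence of this kind misses some distribution with a unique centre.

We turn to estimation. An \emph{estimator} is any sequence of Borel maps $\hat\mu_n:\Sph^n\to\Sph$, applied to $n$ independent observations. If $\mu_p(\nu)$ is a single point, we denote that point by $\mu(\nu)$.

\begin{theorem}\label{thm:estimation}
Let $1<p<2$ and $\epsilon>0$. There are $\epsilon_0>0$ and a family $\mathcal N\subset\Prob$, compact in total variation, with the following properties. Each $\nu\in\mathcal N$ is countably supported, satisfies $\tv{\nu-\delta_{e_0}}<\epsilon$, and has exactly one $L^p$ centre of mass. For every estimator,
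\[
 \sup_{\nu\in\mathcal N}\ \limsup_{n\to\infty}\ \prob_\nu\bigl[d\{\hat\mu_n,\mu(\nu)\}\ge\epsilon_0\bigr]=1 .
\]
\end{theorem}

The supremum is taken after the limit, so the unfavourable distribution does not vary with the sample size. The estimator may use full knowledge of $\mathcal N$. The next result shows that the range of exponents in Theorems~\ref{thm:borel} and~\ref{thm:estimation} cannot be enlarged.

\begin{theorem}\label{thm:positive}
Let $0<p\le1$ or $2\le p<\infty$. Then $\Ex_p$ is Borel, and for every $\nu\in\Prob$ with exactly one $L^p$ centre of mass,
\begin{equation}\label{eq:slln}
 \sup_{s\in\mu_p(\hat\nu_n)}d\{s,\mu(\nu)\}\longrightarrow0\quad\text{almost surely}.
\end{equation}
For $1<p<2$, \eqref{eq:slln} holds if $\nu$ has exactly one centre and $U(\nu)\ne\Hil$.
\end{theorem}

\section{Statistical implications}

\citet{Tavakoli} reduces the computation of a sample centre to an optimisation in dimension at most $n$. By Theorem~\ref{thm:estimation}, for $1<p<2$ any Borel choice of exact solution is inconsistent at some distribution whose centre exists and is unique. Penalisation, sieves and dimension reduction cannot restore consistency at all such distributions, because the theorem covers them too.

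An assumption beyond uniqueness is therefore needed for these exponents. The proof of Theorem~\ref{thm:positive} supplies one that works for every $p$: the centre should be the only minimiser of the extended objective over the closed unit ball. The examples of Proposition~\ref{prop:trees} violate it, since they also have interior minimisers.

One might hope to check from the data that a centre exists. Here the obstruction is simpler, and it also affects the Fr\'echet mean.

\begin{proposition}\label{prop:test}
Let $1<p<\infty$. There is no sequence of Borel tests $\psi_n:\Sph^n\to\{0,1\}$ such that $\prob_\nu(\psi_n=1)$ tends to $1$ for every $\nu\in\Ex_p$ and to $0$ for every $\nu\in\Prob\setminus\Ex_p$.
\end{proposition}

\section{Discussion}

The use of Baire category against consistent procedures is classical; see \citet{LeCam} and \citet{DemboPeres}. Coding Borel and analytic sets by trees is standard \citep{Kechris}, and Theorem~\ref{thm:borel} has a counterpart in Banach space theory, where the norm-attaining functionals can form a non-Borel set \citep{Kaufman}. In our setting neither the space nor the loss can be tailored to the argument. The new step is Proposition~\ref{prop:trees}, which realises every tree on the round sphere, with the loss $d^p$, by choosing only a positive measure.

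Our examples are discrete and put some mass near $-e_0$. We do not know whether they can be confined to a cap of radius slightly larger than $\pi/2$. We have not treated $p=\infty$, nor the Huber loss, which lacks the concavity at short distances on which the construction depends.

\appendix
\section*{Appendix: Proofs of the main results}

Let $B$ be the closed unit ball of $\Hil$, which is compact and metrisable in the weak topology. Put $g(t)=\arccos^pt$ and, for a finite signed measure $\nu$ on $\Sph$,
\[
 F_\nu(y)=\int g(\inner{y,x})\,\ud\nu(x),\qquad A(\nu)=\mathop{\rm arg\,min}_{y\in B}F_\nu(y).
\]
As observed by \citet{Tavakoli}, $F_\nu$ is weakly continuous on $B$. Since $\Sph$ is weakly dense in $B$, we have $\mu_p(\nu)=A(\nu)\cap\Sph$. The function $F_\nu$ is real analytic in the open ball, and $|F_\nu-F_{\nu'}|\le\pi^p\tv{\nu-\nu'}$. Multiplying $\nu$ by a positive constant does not change $A(\nu)$. We write $V_k=\vspan(e_0,\ldots,e_k)$ and $P_k$ for the orthogonal projection onto $V_k$.

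\subsection*{Adding one minimiser}

In this subsection $1<p<2$. Write $\rho(u)=(1-\norm u^2)^{1/2}$ and
\[
 \Delta(t,y)=g(t+y)+g(t-y)-2g(t).
\]
Strict convexity of $\theta\mapsto\theta^p$ gives $\Delta(0,z)>0$ for $0<|z|\le1$. Also $g''(0)=p(p-1)(\pi/2)^{p-2}>0$. For $u,v$ in the open ball and $|z|\le\rho(v)$, define
\[
 Q(u,v,z)=-\frac{\Delta\{\inner{u,v},\rho(u)z\}}{\Delta(0,z)},\qquad
 R(u,v)=\max_{|z|\le\rho(v)}Q(u,v,z),
\]
where $Q$ is extended to $z=0$ by continuity. The arguments of $g$ lie in $[-1,1]$ by the Cauchy--Schwarz inequality. Both $Q$ and $R$ are continuous, and $Q$ is even in $z$.

\begin{lemma}\label{lem:ratio}
There is $\rho_0\in(0,1)$ such that $z\mapsto Q(u,u,z)$ is positive and strictly increasing on $[0,\rho(u)]$ whenever $0<\rho(u)<\rho_0$. Moreover, $R(u,u)\to\infty$ as $\rho(u)\to0$.
\end{lemma}

\begin{proof}
Here $c$ and $C$ denote positive constants depending only on $p$. Near $a=0$, the function $G(a)=g(1-a)$ is $a^{p/2}$ times a positive analytic function. As $0<p/2<1$, for small $a>0$ we have
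\[
 ca^{p/2-2}\le-G''(a)\le Ca^{p/2-2},\qquad -G^{(4)}(a)\ge ca^{p/2-4}.
\]
Put $\rho=\rho(u)$, $f(s)=-G''(\rho^2s)$ and $D(z)=\Delta(0,z)/z^2$. For $0\le\zeta<1$, Taylor's formula gives
\[
 Q(u,u,\rho\zeta)=\frac{\rho^2N(\zeta)}{D(\rho\zeta)},\qquad
 N(\zeta)=\int_0^1(1-s)\{f(1+s\zeta)+f(1-s\zeta)\}\,\ud s .
\]
Let $\rho$ be small. Since $(1-s)(1-s\zeta)^{p/2-2}\le(1-s)^{p/2-1}$ is integrable, $c\rho^{p-4}\le N\le C\rho^{p-4}$. Since $f''\ge c\rho^{p-4}$ on $(0,2)$, we also have $N'(\zeta)\ge c\zeta\rho^{p-4}$. Hence $(\log N)'(\zeta)\ge c\zeta$.

The function $D$ is smooth, even and positive near $0$, so the $\zeta$-derivative of $\log D(\rho\zeta)$ is at most $C\rho^2\zeta$. This proves strict monotonicity for small $\rho$, and it extends to $\zeta=1$ by continuity. Finally, $R(u,u)\ge c\rho^{p-2}\to\infty$.
\end{proof}

Let $V\subset\Hil$ be a finite-dimensional subspace. A measure $\nu=\sum_{j=1}^mw_j\delta_{x_j}$, with $w_j>0$ and $x_j\in\Sph\cap V$, is a \emph{configuration on $V$} if the set $K$ of minimisers of $F_\nu$ on $B\cap V$ is finite and satisfies the following conditions.
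\begin{enumerate}
\item[(C1)] Each $u\in K$ has $0<\rho(u)<\rho_0$, and the Hessian of $F_\nu|_V$ at $u$ is positive definite.
\item[(C2)] The vectors $\{g(\inner{u,x_j})\}_{j=1}^m$, $u\in K$, are linearly independent.
\item[(C3)] $R(u,v)<R(u,u)$ for all distinct $u,v\in K$.
\end{enumerate}
Condition (C3) will allow us to split one minimiser without splitting the others, and (C2) will allow us to keep all the minima exactly equal.

\begin{lemma}\label{lem:step}
Let $\nu$ be a configuration on $V$ with minimiser set $K$. Let $e\in\Sph\cap V^\perp$, $V'=V\oplus\Real e$ and $\tau>0$.
\begin{enumerate}
\item[(a)] There is a configuration $\nu'$ on $V'$ with $\tv{\nu'-\nu}<\tau$ and minimiser set $K$.
\item[(b)] For each $u\in K$ there is a configuration $\nu'$ on $V'$ with $\tv{\nu'-\nu}<\tau$ and exactly $|K|+1$ minimisers. They can be labelled $v'$, $v\in K$, and $u^+$, so that $\norm{v'-v}<\tau$ and $\norm{u^+-u-\rho(u)e}<\tau$.
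\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\nu'=\nu+\varepsilon(\delta_e+\delta_{-e})$ with $\varepsilon>0$ small. For $v\in V$ we have $F_{\nu'}(v+ze)=F_\nu(v)+\varepsilon\{\Delta(0,z)+2g(0)\}$, and (C1)--(C3) follow. We prove (b) in three steps, writing $\rho=\rho(u)$.

\emph{Step 1: a perturbation with extra minima above $u$ only.}
On the compact set $Z=\{(v,z):v\in K,\ |z|\le\rho(v)\}$, consider for $0<\kappa\le1$ the continuous function
\[
 Q_\kappa(v,z)=Q(u,v,z)-\kappa\,\frac{\Delta(-\inner{u,v},\rho z)}{\Delta(0,z)} .
\]
It is even in $z$ and converges uniformly to $Q(u,\cdot,\cdot)$ as $\kappa\to0$. By (C3) and Lemma~\ref{lem:ratio}, the limit has a positive maximum, attained only at $(u,\pm\rho)$. The maximisers of $Q_\kappa$ therefore approach these two points.

Near $(u,\rho)$, use the coordinate $\theta\ge0$ given by $\cos\theta=1-\rho^2+\rho z$. Then $z$ is a smooth even function of $\theta$, and
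\[
 Q_\kappa(u,z)=h(\theta)\{h_\kappa(\theta)-\theta^p-\kappa(\pi-\theta)^p\}.
\]
Here $h=1/\Delta(0,z)>0$ and $h_\kappa$ are smooth even functions, and $h_\kappa$ is affine in $\kappa$. Since $p>1$, the $\theta$-derivative at $0$ is $\kappa h(0)p\pi^{p-1}>0$. The second derivative is $-h(\theta)p(p-1)\theta^{p-2}+O(1)$, uniformly in $\kappa$. Since $p<2$, it is negative on an interval $(0,\theta_0]$ that does not depend on $\kappa$.

Consequently, for small $\kappa$, the function $Q_\kappa$ has exactly two maximisers $(u,\pm r)$ on $Z$. They satisfy $0<r<\rho$ and $\partial_z^2Q_\kappa(u,\pm r)<0$, and $r\to\rho$ as $\kappa\to0$. Let $c=1/\max_ZQ_\kappa>0$ and $x_\pm=u\pm\rho e\in\Sph$, and define the positive measure
\[
 \sigma=\delta_e+\delta_{-e}+c(\delta_{x_+}+\delta_{x_-})+c\kappa(\delta_{-x_+}+\delta_{-x_-}).
\]
For $(v,z)\in Z$,
\begin{equation}\label{eq:fibre}
 F_\sigma(v+ze)-F_\sigma(v)=\Delta(0,z)\{1-cQ_\kappa(v,z)\}\ge0 .
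\end{equation}
Equality holds exactly when $v+ze$ belongs to $Y=K\cup\{u+re,u-re\}$. At each point of $Y$ the second $z$-derivative of \eqref{eq:fibre} is positive.

\emph{Step 2: condition (C3) for the new set.}
Let $w=u+re$, so that $\rho(w)<\rho$ and $\rho(w)\to0$ as $\kappa\to0$. For $v\in K$ we have $\inner{v,w}=\inner{v,u}$, and hence $Q(v,w,z)=Q(v,u,z)$ for $|z|\le\rho(w)$. If $v\ne u$, this gives $R(v,w)\le R(v,u)<R(v,v)$. If $v=u$, Lemma~\ref{lem:ratio} gives $R(u,w)<R(u,u)$.

Furthermore, $R(w,v)=O\{\rho(w)^2\}$, because $g$ is smooth near the fixed number $\inner{u,v}\in(-1,1)$, whereas $R(w,w)\to\infty$. We now fix $\kappa$ so small that $K^+=K\cup\{w\}$ satisfies (C3) and $\rho-r<\tau/2$.

\emph{Step 3: making the minima equal.}
For $a\in\Real^m$ and $b=(b_+,b_-)\in\Real^2$, let
\[
 \lambda_{a,b}=\sigma+\sum_{j=1}^ma_j\delta_{x_j}+b_+\delta_e+b_-\delta_{-e},\qquad J(y;a,b)=F_{\lambda_{a,b}}(y).
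\]
By (C2) there is $a^0$ with $J(v;a^0,0)=0$ for all $v\in K$. Since $x_j\in V$, the function $J(v+ze;a^0,0)$ then equals \eqref{eq:fibre} on $Z$. The objective of $\nu+\varepsilon\lambda_{a,b}$ is $F_\nu(v)+\varepsilon J(v+ze;a,b)$, and for $\varepsilon\ne0$ its critical points in $V'$ are the solutions of
\begin{equation}\label{eq:crit}
 \nabla F_\nu(v)+\varepsilon\nabla_vJ=0,\qquad\partial_zJ=0 .
\end{equation}
At $(\varepsilon,a,b)=(0,a^0,0)$, every $y\in Y$ solves \eqref{eq:crit}. The Jacobian in $(v,z)$ is block triangular, and it is invertible by (C1) and Step~1. The implicit function theorem gives, near each $y\in Y$, a locally unique solution $v_y+z_ye$ that depends smoothly on $(\varepsilon,a,b)$.

The objective at this solution is $\min F_\nu+\varepsilon m_y$, where
\[
 m_y(\varepsilon,a,b)=\varepsilon^{-1}\{F_\nu(v_y)-\min F_\nu\}+J(v_y+z_ye;a,b).
\]
At $\varepsilon=0$ the point $v_y$ lies in $K$ and does not depend on $(a,b)$. As $\nabla F_\nu=0$ on $K$, the expression in braces is $O(\varepsilon^2)$. The first term of $m_y$ thus extends smoothly to $\varepsilon=0$ and vanishes there. In particular, $m_y(0,a^0,0)=0$. Because $\partial_zJ=0$, the gradient of $m_y$ in $(a,b)$ at that point is
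\begin{equation}\label{eq:rows}
 \bigl(g(\inner{y,x_1}),\ldots,g(\inner{y,x_m}),\ g(\inner{y,e}),\ g(-\inner{y,e})\bigr).
\end{equation}

These $|K|+2$ rows are linearly independent. To see this, subtract the row of $u$ from those of $u\pm re$. The first $m$ entries of the two resulting rows vanish, and their last two entries form a matrix with determinant
\[
 \{g(r)-g(0)\}^2-\{g(-r)-g(0)\}^2=\Delta(0,r)\{g(r)-g(-r)\}\ne0 .
\]
The rows indexed by $K$ are independent in their first $m$ entries by (C2). A second application of the implicit function theorem now gives $(a_\varepsilon,b_\varepsilon)\to(a^0,0)$, as $\varepsilon\to0$, such that
\[
 m_y=0\quad(y\in K^+),\qquad m_{u-re}=\varepsilon .
\]
Let $\nu'=\nu+\varepsilon\lambda_{a_\varepsilon,b_\varepsilon}$. For small $\varepsilon>0$ this is a positive measure within $\tau$ of $\nu$, and its atoms include $x_1,\ldots,x_m$ and $\pm e$.

Let $v+ze$ be any minimiser of $F_{\nu'}$ on $B\cap V'$. Its value is at most $\min F_\nu$, so $J(v+ze;a_\varepsilon,b_\varepsilon)\le0$ and $F_\nu(v)\le\min F_\nu+O(\varepsilon)$. By \eqref{eq:fibre}, every limit of such minimisers as $\varepsilon\to0$ belongs to $Y$. For small $\varepsilon$ they are therefore interior critical points, and so are among the solutions $v_y+z_ye$. Comparing values shows that the minimisers are exactly the solutions indexed by $K^+$.

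At each minimiser, the Hessian has $V$-block $\nabla^2F_\nu+O(\varepsilon)$, off-diagonal block $O(\varepsilon)$, and last entry $\varepsilon\partial_z^2J$, with $\partial_z^2J$ bounded below by a positive constant. It is thus positive definite for small $\varepsilon$. The remaining requirements in (C1)--(C3), and the two distance bounds, are open conditions. They hold at $K^+$ by Step~2 and the independence of the rows \eqref{eq:rows}, so they hold for small $\varepsilon$.
\end{proof}

\subsection*{Growing a tree}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
Start from $\nu_0=\delta_{e_0}+\kappa_0\delta_{-e_0}$. At $(\cos\theta)e_0$ its objective is $\theta^p+\kappa_0(\pi-\theta)^p$. This has a unique, non-degenerate minimum on $[0,\pi]$, at $\theta/(\pi-\theta)=\kappa_0^{1/(p-1)}$. For small $\kappa_0>0$, the measure $\nu_0$ is therefore a configuration on $V_0$ with a single minimiser $u_*$. Put $\rho_*=\rho(u_*)$.

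Enumerate all finite sequences in $\Nat$ as $t_0=\emptyset,t_1,t_2,\ldots$, with each one listed after its parent. Given a tree $T$, let $T_k=T\cap\{t_0,\ldots,t_k\}$. We construct configurations $\nu_k$ on $V_k$, with minimisers $u_k(t)$ indexed by $t\in T_k$, together with positive numbers $\eta_k$ and $\tau_k$. All choices at stage $k$ depend on $T$ only through $T_k$. We begin with $u_0(\emptyset)=u_*$.

Given $\nu_k$, choose $\eta_k$ so that
\begin{equation}\label{eq:eta}
 10\eta_k<1-\norm{u_k(t)},\qquad 10\eta_k<\norm{u_k(t)-u_k(t')}\qquad(t,t'\in T_k,\ t'\neq t),
\end{equation}
where the first inequality is required for every $t\in T_k$. Next choose $\tau_k\le\eta_k$ so that, for every finite measure $\nu$,
\begin{equation}\label{eq:trap}
 \tv{\nu-\nu_k}\le2\tau_k,\quad y\in A(\nu)\quad\Longrightarrow\quad\min_{t\in T_k}\norm{P_ky-u_k(t)}<\eta_k .
\end{equation}
This is possible because $B\cap V_k$ is compact and such a $y$ satisfies $F_{\nu_k}(P_ky)=F_{\nu_k}(y)\le\min F_{\nu_k}+4\pi^p\tau_k$. For $k\ge1$ we also require $\eta_k\le\eta_{k-1}/2$ and $\tau_k\le\tau_{k-1}/2$.

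We obtain $\nu_{k+1}$ from Lemma~\ref{lem:step}, with $e=e_{k+1}$ and $\tau=\tau_k$. If $t_{k+1}\notin T$, we use part (a). If $t_{k+1}\in T$, we apply part (b) to the minimiser indexed by the parent of $t_{k+1}$, and call the new minimiser $u_{k+1}(t_{k+1})$. The other minimisers keep their indices. For $t\in T_{k+1}$, let $\pi_k(t)=t$ if $t\in T_k$, and let $\pi_k(t)$ be the parent of $t$ otherwise. Then
\begin{equation}\label{eq:drift}
 \norm{P_ku_{k+1}(t)-u_k\{\pi_k(t)\}}<\tau_k .
\end{equation}

The measures $\nu_k$ converge in total variation to a countably supported positive measure $\nu_\infty$, with $\tv{\nu_\infty-\nu_k}\le2\tau_k\le2^{1-k}\tau_0$. Hence $\nu_\infty$ depends continuously on $T$, and so does $\nu_T=\nu_\infty/\nu_\infty(\Sph)$. Part (a) holds if $\kappa_0$ and $\eta_0$ are small. Since $F_{\nu_k}\to F_{\nu_\infty}$ uniformly, every weak cluster point of a sequence $u_k(q_k)$, $q_k\in T_k$, belongs to $A(\nu_T)$. In particular, for fixed $t\in T_j$ the points $u_k(t)$ converge in norm to an element of $A(\nu_T)$ within $2\tau_j$ of $u_j(t)$. By \eqref{eq:eta}, this limit has norm less than one.

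\emph{Every centre comes from a branch.}
Let $y\in A(\nu_T)$. By \eqref{eq:eta} and \eqref{eq:trap}, for each $k$ there is a unique $q_k\in T_k$ with $\norm{P_ky-u_k(q_k)}<\eta_k$. We call $(q_k)$ the itinerary of $y$. It determines $y$, because $u_k(q_k)\to y$ in norm. By \eqref{eq:drift},
\[
 \norm{u_k(q_k)-u_k\{\pi_k(q_{k+1})\}}<\eta_k+\eta_{k+1}+\tau_k\le3\eta_k ,
\]
so $\pi_k(q_{k+1})=q_k$. At each step, then, the itinerary either stays where it is or moves to the child $t_{k+1}$. If it is eventually constant, then $\norm y<1$ by the previous paragraph. If $y$ is a centre, the itinerary therefore follows a branch $\alpha\in[T]$, and $q_k$ is the longest initial segment of $\alpha$ in $T_k$. Distinct centres give distinct branches.

\emph{Every branch gives a centre.}
Let $\alpha\in[T]$, let $q_k$ be its longest initial segment in $T_k$, and put $y_k=u_k(q_k)$. Then $\pi_k(q_{k+1})=q_k$, so \eqref{eq:drift} gives $\norm{P_jy_k-y_j}\le2\tau_j$ for $k\ge j$. Any weak cluster point $y$ of $(y_k)$ lies in $A(\nu_T)$ and satisfies $\norm{P_jy-y_j}\le2\tau_j$. By \eqref{eq:eta}, its itinerary is $(q_k)$.

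For infinitely many $j$ we have $q_j=t_j$. For these $j$, the point $y_j$ is a newly created minimiser, so it lies within $\tau_{j-1}$ of a unit vector. Hence $\norm y=1$, and we set $s_\alpha=y$.

We have shown that $\alpha\mapsto s_\alpha$ is a bijection from $[T]$ onto $\mu_p(\nu_T)$. Its inverse is continuous, since each $q_k$ is a locally constant function of the centre. Conversely, if $\alpha$ passes through $t_j$, with $j\ge1$, then $P_js_\alpha$ is within $\eta_j+\tau_{j-1}$ of the unit vector
\[
 \xi_j=u_{j-1}(t)+\rho\{u_{j-1}(t)\}e_j\in V_j,
\]
where $t$ is the parent of $t_j$. Therefore
\begin{equation}\label{eq:near}
 \norm{s_\alpha-\xi_j}^2=2\inner{\xi_j-P_js_\alpha,\xi_j}\le2(\eta_j+\tau_{j-1})\le2^{3-j}\eta_0 .
\end{equation}
The same bound holds for every branch through $t_j$, which proves continuity of $\alpha\mapsto s_\alpha$ and completes (b).

For (c), define $z_i=u_*+\rho_*e_j$, where $j$ is the index with $t_j=(i)$. These are unit vectors at mutual distance $2^{1/2}\rho_*$. The parent of $t_j$ is the root, and $\norm{u_{j-1}(\emptyset)-u_*}\le2\eta_0$. Thus $\norm{\xi_j-z_i}\to0$ as $\eta_0\to0$, uniformly in $i$ and $T$. Together with \eqref{eq:near}, this gives (c) if $\eta_0$ is chosen small enough.
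\end{proof}

\subsection*{The impossibility results}

Let $\Cantor=(\{0,1\}^\Nat)^\Nat$, a Cantor space, and write its elements as $x=(x^1,x^2,\ldots)$ with $x^j\in\{0,1\}^\Nat$. We use three facts from \citet[Theorems 13.7, 22.4 and 27.1]{Kechris}.
\begin{enumerate}
\item[(F1)] Every Borel subset of $\Cantor$ is the image of a closed subset of $\Nat^\Nat$ under a continuous injection.
\item[(F2)] No single level of the Borel hierarchy contains all Borel subsets of $\Cantor$.
\item[(F3)] The set of trees with at least one branch is complete analytic.
\end{enumerate}

\begin{lemma}\label{lem:code}
Let $1<p<2$ and $\epsilon>0$, let $\rho_*$ and $z_i$ be as in Proposition~\ref{prop:trees}, and let $D_1,D_2,\ldots$ be disjoint Borel subsets of $\Cantor$. There is a map $x\mapsto\nu^x$ from $\Cantor$ into the family $\{\nu_T\}$, continuous in total variation, with the following properties. If $x\in D_i$, then $\nu^x$ has exactly one centre, and it lies within $\rho_*/4$ of $z_i$ in norm. If $x\notin\bigcup_iD_i$, then $\nu^x$ has no centre.
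\end{lemma}

\begin{proof}
By (F1), take closed sets $Y_i\subseteq\Nat^\Nat$ and continuous bijections $f_i:Y_i\to D_i$. The set
\[
 \Gamma=\bigl\{\bigl(f_i(\beta),(i,\beta_1,\beta_2,\ldots)\bigr):i\in\Nat,\ \beta\in Y_i\bigr\}
\]
is closed in $\Cantor\times\Nat^\Nat$. Enumerate the binary coordinates of $\Cantor$. Let $T(x)$ consist of the empty sequence and of each sequence $t$, of length $k$ say, for which there is $(x',\alpha)\in\Gamma$ such that $\alpha$ begins with $t$ and $x'$ agrees with $x$ in the first $k$ binary coordinates. Then $T(x)$ is a tree that depends continuously on $x$. Since $\Gamma$ is closed, $[T(x)]=\{\alpha:(x,\alpha)\in\Gamma\}$. This is a single branch beginning with $i$ if $x\in D_i$, and it is empty if $x\notin\bigcup_iD_i$. Take $\nu^x=\nu_{T(x)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
The map $(\nu,s)\mapsto F_\nu(s)$ is continuous on $\Prob\times\Sph$, so $\{(\nu,s):s\in\mu_p(\nu)\}$ is closed. Its projection $\Ex_p$ is analytic. By Proposition~\ref{prop:trees}, the preimage of $\Ex_p$ under the continuous map $T\mapsto\nu_T$ is the set in (F3). This proves (a).

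Suppose that a Borel set $\mathcal B$ has the property in (b). For any Borel set $D\subseteq\Cantor$, apply Lemma~\ref{lem:code} with $D_1=D$ and the other $D_i$ empty. Then $D$ is a continuous preimage of $\mathcal B$, so it belongs to the same level of the Borel hierarchy as $\mathcal B$. This contradicts (F2).

If $f$ is a Borel map as in (c), the same argument applies with $\mathcal B=\{\nu:\norm{f(\nu)-z_1}<\rho_*/2\}$, $D_1=D$ and $D_2=\Cantor\setminus D$. Both arguments involve only the distributions $\nu_T$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Call a binary sequence \emph{finite} if it is eventually zero. The finite sequences form a countable dense subset of $\{0,1\}^\Nat$. Put $x\in D_i$ if $i$ is the least index for which $x^i$ is not finite, and put $x\in D_1$ if there is no such index. These Borel sets partition $\Cantor$. Let $\mathcal N=\{\nu^x:x\in\Cantor\}$ be the family given by Lemma~\ref{lem:code}, and let $\epsilon_0=\rho_*/4$. Only the displayed assertion remains to be proved.

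Fix an estimator and let
\[
 \gamma_{n,i}(x)=\prob_{\nu^x}\bigl(\norm{\hat\mu_n-z_i}<\rho_*/2\bigr).
\]
Each $\gamma_{n,i}$ is continuous, because $x\mapsto\nu^x$ is continuous in total variation. The events are disjoint for different $i$, so $\sum_i\gamma_{n,i}\le1$. Suppose that the supremum in the theorem is less than $1-\eta$ for some $\eta>0$. Since $d$ dominates the norm distance, every $x\in D_i$ then satisfies $\gamma_{n,i}(x)\ge\eta$ for all large $n$.

We construct by induction finite sequences $a^1,a^2,\ldots$, integers $N_j$, and non-empty relatively open subsets $O_j$ of $\Cantor_j=\{x:x^1=a^1,\ldots,x^j=a^j\}$, such that
\[
 \gamma_{n,i}(x)\ge\eta\qquad(x\in O_j,\ 1\le i\le j,\ n\ge N_j).
\]
Start with $O_0=\Cantor_0=\Cantor$ and $N_0=1$. Given $O_j$, observe that $D_{j+1}\cap\Cantor_j$ is comeagre in $\Cantor_j$. It is covered by the closed sets
\[
 \{x:\gamma_{n,j+1}(x)\ge\eta\text{ for all }n\ge N\},\qquad N\ge N_j .
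\]
By Baire's theorem, one of these, with index $N_{j+1}$ say, contains a non-empty relatively open subset $O$ of $O_j$. Choose a finite sequence $a^{j+1}$ such that $O$ meets $\Cantor_{j+1}$, and put $O_{j+1}=O\cap\Cantor_{j+1}$. This completes the induction. For $j>1/\eta$ it contradicts $\sum_i\gamma_{n,i}\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
For $x\in\Cantor$, let $\nu^x$ now be the probability measure proportional to
\[
 \delta_{e_0}+\delta_{-e_0}+\sum_{j,k\ge1}2^{-j-k}x^j_k(\delta_{e_j}+\delta_{-e_j}).
\]
It is continuous in $x$ for total variation. Since $\Delta(0,z)>0$ for $z\neq0$ and any $p>1$, the set $A(\nu^x)$ consists of the points of $B$ orthogonal to every atom, as in \citet[Proposition~1]{Tavakoli}. Thus $\nu^x\in\Ex_p$ if and only if some $x^j$ is identically zero.

The set of such $x$ and its complement are both dense, so its indicator function is nowhere continuous. Consistent tests would make this indicator the pointwise limit of the continuous functions $\prob_{\nu^x}(\psi_n=1)$. By Baire's theorem, such a limit has a point of continuity.
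\end{proof}

\subsection*{The remaining exponents}

For $p\le1$ we need a minimum principle. \citet{Drezner} proved a related statement for medians of data on a great circle of the two-dimensional sphere.

\begin{lemma}\label{lem:minimum}
Let $0<p\le1$ and $\nu\in\Prob$. If $A(\nu)$ contains a point $u$ with $\norm u<1$, then $F_\nu$ is constant on $B$.
\end{lemma}

\begin{proof}
Write $F=F_\nu$ and $t=\inner{u,x}$. Let $M$ be the positive square root of $h\mapsto h-\inner{u,h}u$. It is invertible, and $\norm{Mx}^2=1-t^2$ for $x\in\Sph$. We have
\[
 D^mF(u)[h_1,\ldots,h_m]=\int g^{(m)}(t)\prod_{i=1}^m\inner{h_i,x}\,\ud\nu(x).
\]
Inserting $u$ in one argument contributes a factor $t$ to the integrand. Inserting $Me_k$ in two arguments and summing over $k$ contributes a factor $1-t^2$. Minimality therefore gives $\int tg'(t)\,\ud\nu=0$ and $\int(1-t^2)g''(t)\,\ud\nu\ge0$. On the other hand,
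\begin{equation}\label{eq:ode}
 (1-t^2)g''(t)-tg'(t)=p(p-1)\arccos^{p-2}t .
\end{equation}
This is a contradiction if $p<1$.

Let $p=1$, and suppose that $F$ is not constant. By analyticity there is a least $m\ge1$ with $D^mF(u)\ne0$. By minimality, $m$ is even and $W(h)=D^mF(u)[Mh,\ldots,Mh]$ is non-negative. Differentiating \eqref{eq:ode} gives
\[
 (1-t^2)g^{(m)}=(2m-3)tg^{(m-1)}+(m-2)^2g^{(m-2)} .
\]
Multiply by $(1-t^2)^{m/2-1}$ and integrate. The two terms on the right are obtained from $D^{m-1}F(u)$ and $D^{m-2}F(u)$ by the insertions described above, and the second is absent if $m=2$. Both vanish, so
\begin{equation}\label{eq:trace}
 \int(1-t^2)^{m/2}g^{(m)}(t)\,\ud\nu=0 .
\end{equation}

Let $\chi,\chi_0,\chi_1,\ldots$ be independent standard normal variables. For $h\in V_N$, set
\[
 W_N(h)=\lim_{L\to\infty}E\,W\Bigl(h+\sum_{N<k\le L}\chi_ke_k\Bigr)
 =\int g^{(m)}(t)\,E\bigl\{\inner{h,Mx}+\norm{(I-P_N)Mx}\,\chi\bigr\}^m\,\ud\nu(x).
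\]
This is a non-negative polynomial on $V_N$, whose part of degree $m$ is $W|_{V_N}$. Its mean under the standard Gaussian law on $V_N$ is $E(\chi^m)$ times the integral in \eqref{eq:trace}, which is zero. Hence $W_N=0$, and $W$ vanishes on every $V_N$. By continuity $W=0$, contradicting the choice of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $C(B)$ be the separable Banach space of weakly continuous functions on $B$. The map $x\mapsto g(\inner{\cdot,x})$ from $\Sph$ to $C(B)$ is bounded and continuous. By the strong law of large numbers in $C(B)$, almost surely $F_{\hat\nu_n}\to F_\nu$ uniformly. On this event, every weak cluster point of every sequence of sample centres lies in $A(\nu)$. If $A(\nu)=\{\mu(\nu)\}$, all such sequences converge weakly to $\mu(\nu)$. They then converge in norm, since all the vectors involved have norm one. To prove \eqref{eq:slln}, it is therefore enough to show that $A(\nu)\subseteq\Sph$ whenever the centre is unique.

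Suppose first that $U(\nu)\ne\Hil$, with any $p>0$, and let $e$ be a unit vector orthogonal to $U(\nu)$. If $A(\nu)$ had an interior point, its projection $v$ onto $U(\nu)$ would give two centres $v\pm\rho(v)e$; this is the argument of \citet[Theorem~1]{Tavakoli}. So \eqref{eq:slln} holds in this case.

If $p\le1$, Lemma~\ref{lem:minimum} shows that either $A(\nu)\subseteq\Sph$ or every point of $\Sph$ is a centre. This gives \eqref{eq:slln}, and also $\Ex_p=\Prob$.

Finally, let $p\ge2$. We have $g'(\cos\theta)=-p\theta^{p-1}/\sin\theta$, and $\theta^{p-1}/\sin\theta$ is strictly increasing on $(0,\pi)$. Hence $g$ is strictly convex. If $U(\nu)=\Hil$, then $F_\nu$ is strictly convex and $A(\nu)$ is a single point, which proves \eqref{eq:slln}. Since a centre exists whenever $U(\nu)\ne\Hil$, it also follows that
\[
 \Ex_p=\{\nu:U(\nu)\ne\Hil\}\cup\{\nu:A(\nu)\subseteq\Sph\}.
\]
The first set is the union over $j\ge0$ and $k\ge1$ of the sets
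\[
 \Bigl\{\nu:\ \min_{y\in B,\ |\inner{y,e_j}|\ge1/k}\int\inner{y,x}^2\,\ud\nu(x)=0\Bigr\}.
\]
The second is the intersection over $k\ge1$ of the sets
\[
 \Bigl\{\nu:\ \min_{\norm y\le1-1/k}F_\nu(y)>\min_{y\in B}F_\nu(y)\Bigr\}.
\]
Each minimum is taken over a weakly compact set. It is continuous in $\nu$, because the integrands are uniformly bounded and equicontinuous in $x$. Hence $\Ex_p$ is Borel.
\end{proof}

\end{document}
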